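# Score Equivalence of the Minimum Description Length Measure by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouckaert showed that the minimum description length (MDL) measure cannot distinguish two network structures with the same independency model, whatever the database. The known proofs either connect the two structures by a sequence of arc reversals or apply Möbius inversion over all subsets of the variables. We give a proof that needs neither. In each structure, the parents of a node are added one at a time in an ordering taken from the *other* structure. The two qualities then turn out to be sums of the same terms. The proof uses only the definitions of the measure and of d-separation.

## 1 Introduction

A probabilistic network is often learned by searching for a structure that maximizes a quality measure. Different structures may express exactly the same independencies, and a measure that always gives such structures the same value is called *score equivalent*. The central result of Bouckaert's report [1, Theorem 4.2] is that the MDL measure is score equivalent. Unlike the asymptotic results of that report, it is an exact statement about databases of every size.

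The difficulty is that the quality of a structure is a sum with one term per node, and the term of a given node need not be the same in two equivalent structures. We split each term into a part common to both structures and one piece for every incoming arc that the other structure reverses. If the splitting is done in the right order, an arc contributes the same piece in both directions. The two qualities are then a single sum, grouped once by the heads and once by the tails of these arcs.

Section 2 fixes the notation. Section 3 recalls the measure and the earlier proofs. Section 4 contains the new proof and compares it with them. An example follows in Section 5, and conclusions in Section 6.

## 2 Preliminaries

Our terminology follows [1]. Throughout, $U=\{x_1,\dots,x_n\}$ is a set of discrete variables, of which $x_i$ has $r_i$ values. We abbreviate $A\cup\{x\}$ to $Ax$. A *database* $D$ consists of $N\ge1$ cases, each giving a value to every variable.

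A *network structure* is a directed acyclic graph on $U$. The parent set of a node $x$ is written $\pi_x$ in the structure $B_S$ and $\pi'_x$ in the structure $B_{S'}$. A structure *obeys* a total ordering $<$ of $U$ if all its arcs run from a lower to a higher node. Being acyclic, every structure obeys some ordering.

A *trail* is a path of distinct nodes that may follow arcs in either direction. An interior node of a trail is *head-to-head* if both of its arcs on the trail point to it. A set $Z$ *blocks* the trail if some interior node

- is head-to-head and lies outside $Z$, as do all its descendants, or
- is not head-to-head and lies in $Z$.

For disjoint sets $X,Y,Z$, we say that $Z$ *d-separates* $X$ and $Y$ if it blocks all trails between them. The *independency model* $M_S$ of $B_S$ is the collection of these d-separation statements. Two structures are *equivalent* if their independency models coincide.

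## 3 Score Equivalence: Earlier Approaches

### 3.1 The MDL Measure

**Definition 3.1** ([1]) *Let $q_i$ count the possible instantiations of the parents of $x_i$ in $B_S$. Let $N_{ijk}$ count the cases of $D$ in which these parents have their $j$th instantiation and $x_i$ has its $k$th value, and put $N_{ij}=\sum_k N_{ijk}$. Given a prior distribution $P$ on structures, the MDL measure is*

$$L(B_S,D)=\log P(B_S)+\sum_{i=1}^n\sum_{j=1}^{q_i}\sum_{k=1}^{r_i}N_{ijk}\log\frac{N_{ijk}}{N_{ij}}-\frac12K\log N, \tag{1}$$

*where $K=\sum_i q_i(r_i-1)$ and terms with $N_{ijk}=0$ are zero.*

### 3.2 Known Proofs

Bouckaert [1] considers the reversal of an arc $x\to y$ with $\pi_y=\pi_x\cup\{x\}$, now called a *covered* arc, and computes that it leaves $L$ unchanged. He then argues by induction that equivalent structures are connected by such reversals. This step relies on the characterization of equivalence by adjacencies and v-structures due to Verma and Pearl [11]. Chickering [2] put the argument in its standard form, with an explicit rule for choosing the next arc. He also notes that the middle term of (1) is a maximized log-likelihood, so that it depends only on the distributions a structure can represent. For the term $K$ he uses reversals.

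A second route starts from Studený's *standard imset* [10], a vector indexed by the subsets of $U$ on which $L-\log P$ depends affinely. Hemmecke, Lindner and Studený [6, Theorem 3.2] transform it into the *characteristic imset*, from which it is recovered by Möbius inversion. They show that this is the indicator of the sets that consist of a node and some of its parents. Hu and Evans [7, Proposition 3.3], working with a larger class of graphs, show that a nonempty set $T$ has this form exactly when no two of its nodes are separated by a set containing the rest of $T$. Equivalent structures therefore have the same imsets [8, Corollary 3.3.1]. Together these results yield a proof without reversals.

## 4 A Double Counting Approach

None of the results of Section 3.2 is used below. We need one property of the measure and one property of equivalent structures.

### 4.1 The Gain of an Arc

For $A\subseteq U$, let $q(A)$ be the number of possible instantiations of $A$, and let $N_a$ be the number of cases that agree with the instantiation $a$. The empty set has one instantiation, with which all cases agree. With $0\log0=0$, put

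$$f(A)=\sum_a N_a\log N_a-\tfrac12\,q(A)\log N .$$

For distinct nodes $x,y\notin A$, define

$$\ell(x,A)=f(Ax)-f(A),\qquad g(x,y,A)=\ell(x,Ay)-\ell(x,A).$$

The next lemma identifies $\ell(x,A)$ as the contribution of a node $x$ with parent set $A$. Thus $g(x,y,A)$ is the *gain* from giving $x$ the further parent $y$.

**Lemma 4.1** *For every structure $B_S$,*

$$L(B_S,D)=\log P(B_S)+\sum_{x\in U}\ell(x,\pi_x).$$

*Moreover, $g(x,y,A)=g(y,x,A)$ for all distinct $x,y\notin A$.*

**Proof:** We have

$$\ell(x_i,\pi_{x_i})=\sum_{j,k}N_{ijk}\log N_{ijk}-\sum_jN_{ij}\log N_{ij}-\tfrac12(q_ir_i-q_i)\log N .$$

Since $N_{ij}=\sum_kN_{ijk}$, this is the part of (1) with index $i$. The gain equals $f(Axy)-f(Ax)-f(Ay)+f(A)$, which is symmetric in $x$ and $y$. □

Both facts are well known. The gain is $N$ times an empirical conditional mutual information, less a penalty; compare [3, 4].

### 4.2 Properties of Equivalent Structures

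The second lemma describes how a node and its parents in one structure are connected in the other.

**Lemma 4.2** *Suppose that $B_S$ and $B_{S'}$ are equivalent and that $B_{S'}$ obeys $<$. If $y,z\in\pi_x\cup\{x\}$ satisfy $x\le y$ and $z<y$, then $z\in\pi'_y$.*

**Proof:** Let $Z$ consist of all nodes below $y$ except $z$. This set does not d-separate $y$ and $z$ in $B_S$. Indeed, if $x$ is one of these two nodes, they are joined by an arc. Otherwise $y\to x\leftarrow z$ is a trail with $x\in Z$.

By equivalence, $B_{S'}$ also has a trail from $y$ to $z$ that $Z$ does not block. Its highest node is $y$. For a highest node above $y$ would be interior and head-to-head, and it would lie outside $Z$ together with all its descendants. The trail therefore begins $y\leftarrow w$ with $w<y$. If $w\ne z$, then $w$ is an interior node in $Z$ that is not head-to-head, and the trail is blocked. Hence $w=z$. □

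We can now prove Bouckaert's theorem.

**Theorem 4.1** *Suppose that the prior distribution on structures is uniform. Then, for every database $D$ and all equivalent structures $B_S$ and $B_{S'}$,*

$$L(B_S,D)=L(B_{S'},D).$$

**Proof:** Let $R=\{(x,y): y\in\pi_x \text{ and } x\in\pi'_y\}$ record the arcs that the two structures direct oppositely. Choose an ordering $<$ obeyed by $B_{S'}$ and fix a node $x$. Since all members of $\pi'_y$ lie below $y$, Lemma 4.2 gives

$$\{z\in\pi_x: z<y\}=\pi_x\cap\pi'_y\qquad\text{for all } y\in\pi_x\cup\{x\}\text{ with }y\ge x. \tag{2}$$

In particular, the members of $\pi_x$ below $x$ form the set $\pi_x\cap\pi'_x$. The members of $\pi_x$ above $x$ are exactly the nodes $y$ with $(x,y)\in R$, by Lemma 4.2 with $z=x$.

Start from the former and add the latter in increasing order. When $y$ is added, the set already present is $\pi_x\cap\pi'_y$, by (2). Adding up the gains, we obtain

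$$\ell(x,\pi_x)=\ell(x,\pi_x\cap\pi'_x)+\sum_{y:\,(x,y)\in R}g(x,y,\pi_x\cap\pi'_y). \tag{3}$$

The ordering does not appear in (3). With the roles of the two structures exchanged, the same identity reads, for every node $y$,

$$\ell(y,\pi'_y)=\ell(y,\pi_y\cap\pi'_y)+\sum_{x:\,(x,y)\in R}g(y,x,\pi_x\cap\pi'_y). \tag{4}$$

Sum (3) over $x$ and (4) over $y$. As the gain is symmetric, the right-hand sides agree term by term. Hence $\sum_x\ell(x,\pi_x)=\sum_y\ell(y,\pi'_y)$. Since $P(B_S)=P(B_{S'})$, the theorem follows from Lemma 4.1. □

The measure entered only through Lemma 4.1. The proof therefore applies to every sum of local terms $\ell(x,\pi_x)$ with a symmetric gain, such as $K$ alone or the middle term of (1) alone. That this symmetry characterizes score equivalence is known: Cussens, Haws and Studený [5, Lemma 5] derive it from arc reversals.

### 4.3 Comparing the Proofs

The reversal proof needs the content of Lemma 4.1 and four further steps:

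- the characterization of equivalence in [11];
- the existence of a covered arc among the oppositely directed ones;
- a check that reversing this arc preserves acyclicity and equivalence;
- an induction on the number of oppositely directed arcs.

Lemma 4.2 and the sum (3) replace all four. No arc has to be selected and no intermediate structure is built, because the set $\pi_x\cap\pi'_y$ that belongs to an arc is read off directly from the two given structures.

The imset proof is the closest earlier argument. Lemma 4.2 can also be deduced from [7, Proposition 3.3], and separating a node from a non-parent by its other predecessors is a standard device [9]. The saving lies in what comes after the lemma. The imset proof changes to new coordinates indexed by all subsets of $U$, evaluates each coordinate of a structure, and inverts the change of coordinates. Here one telescoping sum does that work, with one term per node and one per reversed arc. To treat a general measure with symmetric gain, the imset proof must also first construct the set function $f$, which is done by induction in [5]. The proof of Theorem 4.1 never refers to $f$.

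The step that we have not found in earlier work is identity (3), whose sum over $x$ is symmetric in the two structures. Its pattern, refining each of two decompositions by the other so that the pieces match, recalls Zassenhaus's proof of the Schreier refinement theorem [12].

## 5 An Example

Let $B_S$ have the arcs $a\to b$, $a\to c$, $b\to c$, $b\to d$ and $c\to d$, and let $B_{S'}$ have all five reversed. In both, the only nontrivial d-separation is that of $a$ and $d$ by $\{b,c\}$. Every set $\pi_x\cap\pi'_x$ is empty. Table 1 lists the gains that occur in the proof.

| | $y=a$ | $y=b$ | $y=c$ | row sum |
|---|---|---|---|---|
| $x=b$ | $g(b,a,\emptyset)$ | | | $\ell(b,a)-\ell(b,\emptyset)$ |
| $x=c$ | $g(c,a,b)$ | $g(c,b,\emptyset)$ | | $\ell(c,ab)-\ell(c,\emptyset)$ |
| $x=d$ | | $g(d,b,c)$ | $g(d,c,\emptyset)$ | $\ell(d,bc)-\ell(d,\emptyset)$ |
| column sum | $\ell(a,bc)-\ell(a,\emptyset)$ | $\ell(b,cd)-\ell(b,\emptyset)$ | $\ell(c,d)-\ell(c,\emptyset)$ | |

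Table 1: The gains $g(x,y,\pi_x\cap\pi'_y)$ for $(x,y)\in R$.

The row sums add up to the quality of $B_S$ minus that of the structure without arcs. The column sums add up to the same difference for $B_{S'}$.

## 6 Conclusions

We have proved that the MDL measure is score equivalent for all structures and all databases, starting from the definition of d-separation. Apart from a common part, the qualities of two equivalent structures are the totals of one table, taken by rows and by columns. The argument does not show that equivalent structures are connected by covered arc reversals. That result has other uses [2], but score equivalence does not require it.

## References

Numbered statements are cited from the arXiv version where one is listed.

[1] R.R. Bouckaert. Probabilistic network construction using the minimum description length principle. Technical Report RUU-CS-94-27, Utrecht University, 1994.

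[2] D.M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings Uncertainty in Artificial Intelligence 11*, pages 87–98, 1995. arXiv:1302.4938.

[3] C.K. Chow and C.N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467, 1968.

[4] R.G. Cowell. Conditions under which conditional independence and scoring methods lead to identical selection of Bayesian network models. In *Proceedings Uncertainty in Artificial Intelligence 17*, 2001. arXiv:1301.2262.

[5] J. Cussens, D. Haws, and M. Studený. Polyhedral aspects of score equivalence in Bayesian network structure learning. arXiv:1503.00829, 2015.

[6] R. Hemmecke, S. Lindner, and M. Studený. Learning restricted Bayesian network structures. arXiv:1011.6664, 2010.

[7] Z. Hu and R.J. Evans. Faster algorithms for Markov equivalence. In *Proceedings Uncertainty in Artificial Intelligence 36*, 2020. arXiv:2007.02310.

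[8] Z. Hu and R.J. Evans. Towards standard imsets for maximal ancestral graphs. *Bernoulli*, 30(3):2026–2051, 2024. arXiv:2208.10436.

[9] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[10] M. Studený. *Probabilistic Conditional Independence Structures.* Springer, 2005.

[11] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings Uncertainty in Artificial Intelligence 6*, 1990.

[12] H. Zassenhaus. Zum Satz von Jordan-Hölder-Schreier. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 10:106–108, 1934.
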